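# $k$-experts against $m$-experts: A Staircase of Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $k$-experts problem with Max-reward, a learner selects $k$ experts at each round and earns the largest of their rewards. We determine the minimax regret when the benchmark is the best set of $m<k$ experts. Our main result concerns experts that are points of the Euclidean unit ball, with concave Lipschitz rewards. For $m\ge2$ and $j=\lfloor k/m\rfloor$, the dimension-free minimax regret is $T^{2^j/(2^{j+1}-1)}$, up to factors polynomial in $k$ and $\ln T$. The exponent descends through $2/3,4/7,8/15,\ldots$ and changes only at multiples of $m$. Consequently, $(1+o(1))\,m\log_2\log_2T$ experts are necessary and sufficient for regret $\tilde O(\sqrt T)$. The lower bound holds for realizable i.i.d. data, so the same exponents govern stochastic convex optimization with several models. A pool of $N$ experts behaves very differently. There, one spare expert makes the regret bounded in $T$, and we find the sharp leading constant for every $k>m$.

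## 1 INTRODUCTION

In prediction with expert advice, a learner follows one expert per round and is compared with the best expert in hindsight. Mukhopadhyay, Sahoo and Sinha (2022) studied the $k$-experts problem, in which the learner selects a set of $k$ experts. In its **Max-reward** variant, a reward function $r$ on the experts gives a set $S$ the reward $r(S)=\max_{x\in S}r(x)$. For $N$ experts, they showed that the regret against the best $k$-set is of order $\sqrt{kT\ln(N/k)}$.

The number of selected experts is a resource, such as cache slots or models run in parallel. It is natural to ask what more of this resource buys against a fixed benchmark, as Sleator and Tarjan (1985) did for paging. We therefore fix $m<k$ and study

$$
\mathcal R_T=\inf_{\text{policy}}\ \sup_{r_1,\ldots,r_T}\Big\{\max_{|C|\le m}\sum_{t=1}^Tr_t(C)-\mathbb E\sum_{t=1}^Tr_t(S_t)\Big\},\qquad |S_t|\le k. \tag{1}
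$$

The adversary is oblivious, and $r_t$ is revealed after $S_t$ is chosen.

Our main setting is the **Concave-reward** variant. The experts are the points of the unit ball of $\mathbb R^d$, each $r_t:\mathbb R^d\to\mathbb R$ is concave and $1$-Lipschitz, and a set earns the maximum over its points. Equivalently, the learner keeps $k$ models and pays the smallest of their convex losses. Up to scaling, this includes $k$-means, $k$-median and Lipschitz convex sum-of-minimum problems (Ding et al., 2024) on bounded domains.

We also consider the statistical version. An estimator sees $T$ i.i.d. rewards and returns a set $\hat S$ of at most $k$ points. Let $\mathcal E_T$ be the minimax value of $\max_{|C|\le m}\mathbb E\,r(C)-\mathbb E\,r(\hat S)$, where $r$ is a fresh reward. Returning $S_t$ for a uniformly random $t$ shows that $\mathcal E_T\le\mathcal R_T/T$.

For $m=1$, gradient ascent has regret $O(\sqrt T)$ in every dimension using a single point (Zinkevich, 2003). We show that for $m\ge2$, no fixed number of points recovers this rate. Put

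$$
j=\lfloor k/m\rfloor,\qquad a_j=\frac1{2-2^{-j}}.
$$

For $2\le m<k$ and sufficiently large $d$, we prove that

$$
c\,k^{-5}\,T^{a_j}\ \le\ T\mathcal E_T\ \le\ \mathcal R_T\ \le\ 50\,k\ln^2(mT+1)\,T^{a_j}, \tag{2}
$$

where $c>0$ is an absolute constant. Table 1 lists the first steps.

**Table 1:** Dimension-free rates for Concave-reward, for fixed $m\ge2$ and up to logarithmic factors

| Number of selected experts | Regret | Samples for excess risk $\varepsilon$ |
|---|---|---|
| $m<k<2m$ | $T^{2/3}$ | $\varepsilon^{-3}$ |
| $2m\le k<3m$ | $T^{4/7}$ | $\varepsilon^{-7/3}$ |
| $3m\le k<4m$ | $T^{8/15}$ | $\varepsilon^{-15/7}$ |
| $k=m\lceil\log_2\log_2T\rceil$ | $T^{1/2}$ | $\varepsilon^{-2}$ |

**Related work:** For finitely many experts and $m=1$, Falck and Orton (2022) obtained regret $O(T^{1/(k+1)}(\ln N)^{k/(k+1)})$ and asked whether the gap to their lower bound could be reduced. Bhaskara et al. (2023) showed that two choices give regret $O(\ln N)$. Their observation that a second sample can pay for the variance of the first underlies our Section 3. For general $m$, Falck and Orton gave an efficient policy with regret $O(m\ln T\ln N)$ using about $m\ln^2T$ experts. Recent work on probing treats bandit feedback (Guan, 2026) and noisy comparisons for convex losses (Di Gregorio et al., 2026), against a single best action.

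For a continuum of experts, discretization gives regret $\tilde O(\sqrt{mdT})$. Cohen-Addad et al. (2021) took this route for online $k$-means, and Gogate et al. (2026) combine it with random projections. General convex losses are harder, because even for one model they admit no dimension-free uniform convergence (see Feldman, 2016). We know of no earlier determination of the dimension-free rate for $2\le m<k$. The exponents $a_j$ also occur in a different problem, bandits with $j+1$ batches (Gao et al., 2019).

**Our contributions:**

1. In Section 3, we find the sharp horizon-free regret for finitely many experts and every $k>m$. We also determine how many spare experts make the regret bounded for pairwise and for arbitrary monotone rewards.
2. In Section 4, we give a policy for Concave-reward that attains the upper bound in (2) in every dimension.
3. In Section 5, we prove the lower bound in (2). Together with Section 4, this determines the online and statistical exponents for all $2\le m<k$.

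### 1.1 Key Insights

Suppose that the losses are distances to convex sets, and that each set contains one of $m$ hidden points. A learner who knew which point belonged to which set would reach accuracy $\gamma$ with about $\gamma^{-2}$ gradient steps. By guessing these assignments, a group of $m$ experts can achieve accuracy $n^{-1/2}$ on all but roughly $n$ rounds.

On the remaining rounds a wrong guess can be very costly. Those rounds form a smaller instance of the same problem, which can be handed to another group. Writing $R_j(T)$ for the regret with $j$ groups, this suggests

$$
R_j(T)\approx\min_n\big\{T/\sqrt n+R_{j-1}(n)\big\},\qquad R_0(T)=T,
$$

whose solution is $T^{a_j}$.

This recursion is only intuition. With general rewards, the learner cannot tell which rounds are failures, and Section 4 uses randomly shifted accuracy levels instead. Section 5 shows that the recursion cannot be beaten, by constructing $j+1$ tasks that each need their own group of $m$ experts.

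## 2 PRELIMINARIES: HEDGE ON A TREE

We need a version of Hedge with one learning rate per level of a tree. It combines chaining (Gaillard and Gerchinovitz, 2015), multilevel entropic regularization (Asadi and Abbe, 2020), and the second-order correction of Cesa-Bianchi, Mansour and Stoltz (2007).

Let $W_1,\ldots,W_D$ be finite sets, and call $w\in W_1\times\cdots\times W_D$ a *path*. At round $t$, a path suffers loss $\sum_l\Delta_{t,l}(w)$, where $\Delta_{t,l}$ depends only on $w_1,\ldots,w_l$. For a distribution $\mu$ on paths, let $\mu^{(l)}$ be the law of the first $l$ coordinates. Let $\pi$ be uniform. Given rates $\eta_l>0$, let $\mu_t$ minimize

$$
F_t(\mu)=\sum_{\tau<t}\sum_{l=1}^D\mathbb E_\mu\big[\Delta_{\tau,l}+\eta_l\Delta_{\tau,l}^2\big]+\sum_{l=1}^D\frac{\mathrm{KL}(\mu^{(l)}\|\pi^{(l)})}{\eta_l}. \tag{3}
$$

**Lemma 1.** *If $0\le\eta_l\Delta_{t,l}\le1/2$ throughout, then every path $w$ satisfies*

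$$
\sum_{t,l}\mathbb E_{\mu_t}\Delta_{t,l}\le\sum_{t,l}\big[\Delta_{t,l}(w)+\eta_l\Delta_{t,l}(w)^2\big]+\sum_l\frac{\ln(|W_1|\cdots|W_l|)}{\eta_l}.
$$

**Proof:** The last entropy term forces $\mu_t$ to have full support. First-order optimality then gives, for every $\nu$,

$$
F_t(\nu)=F_t(\mu_t)+\sum_l\eta_l^{-1}\mathrm{KL}(\nu^{(l)}\|\mu_t^{(l)}).
$$

Fix a level and drop its indices. The Gibbs variational formula and the inequality $e^{-x-x^2}\le1-x$ on $[0,1/2]$ give

$$
\mathbb E_\nu[\Delta+\eta\Delta^2]+\eta^{-1}\mathrm{KL}(\nu\|\mu_t)\ge-\eta^{-1}\ln\mathbb E_{\mu_t}e^{-\eta\Delta-\eta^2\Delta^2}\ge\mathbb E_{\mu_t}\Delta.
$$

Hence $\min F_{t+1}\ge\min F_t+\sum_l\mathbb E_{\mu_t}\Delta_{t,l}$. Sum over $t$, use $\min F_1=0$, and evaluate $F_{T+1}$ at the point mass on $w$. $\square$

## 3 FUNDAMENTAL LIMITS WITH FINITELY MANY EXPERTS

Let the pool be $[N]$, and let $1\le m<k\le N$. We use definition (1) for three nested classes of rewards:

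- the $k$-sets problem, where $r_t(S)=\mathbb 1(y_t\in S)$ for some $y_t\in[N]$;
- Max-reward with individual rewards in $[0,1]$;
- all monotone submodular set functions with values in $[0,1]$.

For $\rho>1$, let $\eta(\rho)$ be the positive root of $e^\eta=1+\rho\eta$.

> **Algorithm 1: Hedge with spare experts**
>
> Set $\eta=\eta(k/m)$. At each round $t$:
> 1. Give each $m$-set $A$ probability proportional to $\exp\big(\eta\sum_{\tau<t}r_\tau(A)\big)$.
> 2. Draw $j+1$ independent sets $A_1,\ldots,A_{j+1}$.
> 3. Select $A_1\cup\cdots\cup A_j$ and a uniformly random $(k-jm)$-subset of $A_{j+1}$.

**Theorem 1 (Sharp regret for a finite pool).** *Let $\eta=\eta(k/m)$ and $\Lambda=\ln(N/m)$. For each of the three classes,*

$$
\frac m\eta\Big(\Lambda-7\sqrt{(\eta+2)\Lambda}\Big)\le\sup_{T\ge0}\mathcal R_T\le\frac m\eta(\Lambda+1).
$$

*Algorithm 1 attains the upper bound without knowing $T$.*

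The proof is in Section 7.1.

**Discussion:** The bounds agree asymptotically whenever $k/m$ is bounded and $N/m\to\infty$. For $k=m+1$ and large $m$, we have $\eta\sim2/m$, so the regret is asymptotic to $\frac12m^2\ln(N/m)$. For $m=1$ and $k=2$, it is $(0.795\ldots+o(1))\ln N$. Algorithm 1 keeps $\binom Nm$ weights, so it does not supersede the efficient policy of Falck and Orton (2022).

When experts complement each other, one spare expert no longer suffices. In the next result, $q=2$ is the binary Pairwise-reward problem of Mukhopadhyay et al. (2022).

**Proposition 1.** *Let $1\le q\le m$ and $N\ge2m$. For rewards $\mathbb 1(E_t\subseteq S)$ with $|E_t|=q$, the regret is bounded in $T$ if $k\ge m+q$, and is $\Omega(\sqrt T)$ otherwise. For arbitrary monotone rewards in $[0,1]$, the corresponding threshold is $k=2m$.*

The proof is in Section 7.2.

## 4 A LEARNING POLICY FOR CONCAVE REWARDS

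Put $R=T^{a_j}$, so that $T=R^{2-2^{-j}}$. Let $\gamma_l=2^{-l}$.

**1. The Base Forecasters:** A *level-$l$ forecaster* maintains $m$ points $x_1,\ldots,x_m$, initially at the origin. It is specified by a list of at most $m4^l$ distinct rounds, each with a label in $[m]$. After a listed round $t$ with label $b$, it replaces $x_b$ by the projection of $x_b+\gamma_l\nabla r_t(x_b)$ onto the unit ball. Here $\nabla$ is a fixed choice of supergradient.

Let $W_l$ be the set of these forecasters, so that

$$
\ln|W_l|\le m4^l\ln(mT+1). \tag{4}
$$

Guessing the update rounds is an idea of Ben-David, Pál and Shalev-Shwartz (2009). As in Hanneke et al. (2023), we use it only to dominate the comparator, without approximating its rewards from both sides.

**Lemma 2.** *For every reward sequence and every $C=\{c_1,\ldots,c_m\}$ in the unit ball, some level-$l$ forecaster has point sets $A_t$ satisfying*

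$$
\sum_t\big(r_t(C)-r_t(A_t)-\gamma_l\big)_+\le m/\gamma_l.
$$

**Proof:** List round $t$ when $\delta_t=r_t(C)-r_t(A_t)>\gamma_l$, and choose a label $b$ with $r_t(c_b)=r_t(C)$. Concavity gives $\langle\nabla r_t(x_b),c_b-x_b\rangle\ge\delta_t$. The update therefore decreases $\|x_b-c_b\|^2$ by at least

$$
2\gamma_l\delta_t-\gamma_l^2\ge\gamma_l\delta_t>\gamma_l^2.
$$

The squared distances initially sum to at most $m$. Thus at most $m4^l$ rounds are listed, and their values $\delta_t$ sum to at most $m/\gamma_l$. $\square$

**2. The Ladder:** Define

$$
h_i=\big\lfloor(1-2^{-i})\log_2R\big\rfloor\quad(0\le i\le j),\qquad L=h_j.
$$

These integers satisfy

$$
2^{2h_i-h_{i-1}}\le2R,\qquad 2^{-L}T\le2R,\qquad 2^L\le R,\qquad L\le\ln T. \tag{5}
$$

Draw a *shift* $s\in\{0,\ldots,L\}$, giving each $s\ge1$ probability $2^{-s-1}$ and giving $s=0$ the remaining probability. The *rungs* are the levels $g_i=(h_i-s)_+$. The depth is $D=g_j=L-s$.

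**3. The Surrogate Losses:** Fix a round and a path $w\in W_1\times\cdots\times W_D$. Let $A^l$ be the current point set of forecaster $w_l$, and let $A^0=\{0\}$. Suppressing $t$, define

$$
U_l=\min_{0\le l'\le l}\big(r(A^{l'})+\gamma_{l'}\big),\qquad
V_l=\max\Big\{U_l,\ \max_{i:\,g_i<l}\big(U_{g_i}-2\gamma_{g_i}\big)\Big\}, \tag{6}
$$

and put $\Delta_l=V_{l-1}-V_l$. An empty maximum is $-\infty$. Thus $V_0=r(0)+1$ is the same for all paths.

> **Algorithm 2: The ladder policy**
>
> Draw the shift $s$ once, and set $\eta_l=4^l/(32jR)$. At each round $t$:
> 1. Compute $\mu_t$ from (3), using the losses $\Delta_{\tau,l}$ of earlier rounds.
> 2. Draw one path $w\sim\mu_t$.
> 3. Select $S_t=A_t^{g_1}\cup\cdots\cup A_t^{g_j}$.

The selected set has at most $jm\le k$ points. If $D=0$, it is $\{0\}$.

### 4.1 Regret Bound

**Theorem 2 (Regret upper bound for Concave-reward).** *For all $2\le m<k$, $T\ge1$ and $d\ge1$, Algorithm 2 has regret at most $50\,k\ln^2(mT+1)\,T^{a_j}$.*

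The proof is in Section 7.3.

**Discussion:** Each rung limits the damage caused by wrong guesses at finer levels, which allows those levels to use large learning rates. The second-order term of Lemma 1 can still be large. When it is, some coarse forecaster on the comparator's path outperforms the comparator. The random shift places a rung on that forecaster often enough for the surplus to pay for this term.

## 5 LOWER BOUNDS

We now show that the exponent in Theorem 2 is optimal, even for i.i.d. rewards and a comparator with zero loss.

**Theorem 3 (Lower bound for Concave-reward).** *There are absolute constants $c,C_0>0$ such that, for $2\le m<k$, $T\ge1$ and $d\ge C_0k^5T$,*

$$
\mathcal E_T\ge c\,k^{-5}\,T^{a_j-1}.
$$

*This holds even if every reward is $-\operatorname{dist}(\cdot,K)$ for a convex set $K$ containing one of $m$ fixed hidden points.*

**Proof outline:** We split the space into blocks $0,\ldots,j$. A sample of type $l$ tests a random coordinate of block $l$, and passing all such tests takes $m$ points. For $l\ge1$, these points must have a large component in block $l$. The same sample penalizes a large component in any later block, unless that component is aligned with a codeword that the data do not identify. A point can therefore be useful for only one type. Since $k<(j+1)m$, some type is left with fewer than $m$ points.

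Our use of random subsets of a nearly orthogonal code follows Feldman (2016), who used them against empirical risk minimization. Here the bound applies to every estimator. Section 7.4 gives the full proof.

**Corollary 1.** *Fix $m\ge2$ and $\varepsilon>0$. Regret $\sqrt T\,(\ln T)^{O(1)}$ is attainable in all dimensions with $k=m\lceil\log_2\log_2T\rceil$. It is not attainable with $k\le(1-\varepsilon)m\log_2\log_2T$.*

**Proof:** We have $T^{a_j}/\sqrt T=T^{1/(2^{j+2}-2)}$. This ratio is at most $2$ in the first case and is $\exp(\Omega((\ln T)^\varepsilon))$ in the second. Apply Theorems 2 and 3. $\square$

## 6 CONCLUSION

We determined the value of spare experts in two settings. With a finite pool and submodular rewards, the first spare expert removes the dependence on the horizon. With concave rewards in high dimension, only complete groups of $m$ experts improve the exponent, and no fixed number of groups brings it to $1/2$.

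The bounds in (2) leave a gap polynomial in $k$ and $\ln T$, and our policies are not computationally efficient. Closing this gap and finding the rates in intermediate dimensions remain open.

## References

A. R. Asadi and E. Abbe (2020). Chaining meets chain rule: Multilevel entropic regularization and training of neural networks. *JMLR*.

S. Ben-David, D. Pál and S. Shalev-Shwartz (2009). Agnostic online learning. *COLT*.

A. Bhaskara, S. Gollapudi, S. Im, K. Kollias and K. Munagala (2023). Online learning and bandits with queried hints. *ITCS*.

N. Cesa-Bianchi, Y. Mansour and G. Stoltz (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*.

V. Cohen-Addad, B. Guedj, V. Kanade and G. Rom (2021). Online $k$-means clustering. *AISTATS*.

S. Di Gregorio, A. Gupta, S. Leonardi and M. Russo (2026). Online convex optimization with sublinear noisy probes. arXiv:2606.14640.

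L. Ding, Z. Chen, X. Wang and W. Yin (2024). Efficient algorithms for sum-of-minimum optimization. *ICML*.

D. Falck and T. Orton (2022). Trading off resource budgets for improved regret bounds. *NeurIPS*.

V. Feldman (2016). Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*.

P. Gaillard and S. Gerchinovitz (2015). A chaining algorithm for online nonparametric regression. *COLT*.

Z. Gao, Y. Han, Z. Ren and Z. Zhou (2019). Batched multi-armed bandits problem. *NeurIPS*.

N. Gogate, A. Lu, D. P. Woodruff and S. Zhou (2026). Online geometric optimization via projection, hierarchical discretization, and convex relaxation. arXiv:2611.39216.

Y. Guan (2026). Bandits with probing: Optimal coverage and the role of feedback. arXiv:2609.15248.

S. Hanneke, S. Moran, V. Raman, U. Subedi and A. Tewari (2023). Multiclass online learning and uniform convergence. *COLT*.

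S. Mukhopadhyay, S. Sahoo and A. Sinha (2022). $k$-experts - Online policies and fundamental limits. *AISTATS*. arXiv:2110.07881.

D. D. Sleator and R. E. Tarjan (1985). Amortized efficiency of list update and paging rules. *Communications of the ACM*.

V. Vovk (1998). A game of prediction with expert advice. *Journal of Computer and System Sciences*.

M. Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

# Supplementary Material

## 7 Proofs and Derivations

### 7.1 Proof of Theorem 1

The proof follows the pattern of Vovk (1998): a mixability inequality gives the upper bound, and large deviations give the lower bound. Write $\rho=k/m=j+\theta$.

**1. Upper bound:** Let $r$ be monotone and submodular. When the elements of an $m$-set $A$ are added to a set $B$ in random order, their expected marginal gains are nonincreasing. A random $\theta m$-subset $A'$ of $A$ therefore satisfies

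$$
\mathbb E\,r(B\cup A')\ge(1-\theta)r(B)+\theta r(B\cup A).
$$

Fix a round. Let $Y=r_t(A_1)$ and $p(y)=\mathbb P(Y>y)$. By monotonicity, a union earns at least the maximum of the rewards of its parts. Hence

$$
\mathbb E\,r_t(S_t)\ge\int_0^1\psi(p(y))\,dy,\qquad \psi(p)=1-(1-p)^j(1-\theta p).
$$

We claim that

$$
\psi(p)\ge\phi(p):=\eta^{-1}\ln\big(1+(e^\eta-1)p\big),\qquad 0\le p\le1. \tag{7}
$$

The two functions agree at $0$ and at $1$. Since $e^\eta-1=\rho\eta$,

$$
\frac{\psi'(p)}{\phi'(p)}=(1-p)^{j-1}\Big(1-\frac{(j+1)\theta p}{\rho}\Big)(1+\rho\eta p).
$$

On $[0,1)$ this ratio is a product of positive affine functions, so it is log-concave. It equals $1$ at $p=0$, so the set where it is at least $1$ is an interval containing $0$. Thus $\psi-\phi$ is first nondecreasing and then nonincreasing, which proves (7).

Now $Y=\int_0^1\mathbb 1(Y>y)\,dy$, and the map $Z\mapsto\ln\mathbb E e^{\eta Z}$ is convex. Therefore

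$$
\eta^{-1}\ln\mathbb E e^{\eta Y}\le\int_0^1\phi(p(y))\,dy\le\mathbb E\,r_t(S_t).
$$

Summed over the rounds, the left side telescopes to

$$
\frac1\eta\ln\Big(\binom Nm^{-1}\sum_{|A|=m}e^{\eta\sum_tr_t(A)}\Big)\ge\max_{|A|=m}\sum_tr_t(A)-\frac1\eta\ln\binom Nm.
$$

Finally, $\ln\binom Nm\le m(\Lambda+1)$.

**2. Lower bound:** Put $\omega=\sqrt{(\eta+2)\Lambda}$ and $\alpha=\Lambda-4\omega$. We may assume $\alpha>0$, since otherwise the bound is trivial. Then $\Lambda>32$ and $\omega>8$. Choose $\lambda>0$ and $\nu=e^\eta\lambda$ so that

$$
\alpha=\nu(\eta-1+e^{-\eta})=\eta(\nu-\rho\lambda).
$$

The second equality is the definition of $\eta$. The inequality $\tanh(\eta/2)\le\eta/2$ gives both $\eta^2\le(\eta+2)(\eta-1+e^{-\eta})$ and $2\rho\le1+e^\eta$. Consequently,

$$
\eta\sqrt\nu\le\omega,\qquad(\rho-1)\lambda\le\alpha/\eta. \tag{8}
$$

In the $k$-sets problem, let the requests be independent and uniform, and let the horizon be Poisson with mean $N\lambda$. Even if it knows the horizon, a learner earns at most $k\lambda=m\rho\lambda$ on average. The request counts $X_1,\ldots,X_N$ are independent Poisson variables with mean $\lambda$.

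The likelihood ratio of $\mathrm{Poisson}(\lambda)$ to $\mathrm{Poisson}(\nu)$ at $x$ is $e^{\nu-\lambda-\eta x}$. By Chebyshev's inequality, the latter law puts mass at least $3/4$ within $2\sqrt\nu$ of $\nu$. Hence

$$
\mathbb P(X_1\ge\nu-2\sqrt\nu)\ge\tfrac34e^{-\alpha-2\omega}=\tfrac34e^{-\Lambda+2\omega}.
$$

Take $m$ disjoint groups of $\lfloor N/m\rfloor$ experts, and reserve one expert in each. A group has at least $e^\Lambda/2$ other experts. The probability $\beta$ that none of them reaches $\nu-2\sqrt\nu$ satisfies

$$
\beta\le\exp\big(-\tfrac38e^{2\omega}\big)\le\frac4{3\omega^2}\le\frac2{3\Lambda}.
$$

From each group, the comparator takes one of these other experts that reaches this count, if there is one. Otherwise it takes the reserved expert. By (8), its expected advantage per group is at least

$$
(1-\beta)(\nu-2\sqrt\nu-\rho\lambda)-\beta(\rho-1)\lambda\ge\frac{\alpha-2\omega-2\beta\alpha}\eta\ge\frac{\Lambda-7\omega}\eta.
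$$

Sum over the groups. An average over horizons is at most the supremum over horizons. $\square$

### 7.2 Proof of Proposition 1

Let $k\ge m+q$ and $\theta=1/\binom mq$. Run Hedge on $m$-sets with rate $\eta(1+\theta)$. Select one sample together with a random $q$-subset of a second sample. If a sample contains $E_t$ with probability $p$, the expected reward is at least $p+\theta p(1-p)$. This is $\psi(p)$ with $j=1$, and the proof of (7) is valid for all $0<\theta\le1$. The same telescoping argument gives bounded regret.

Now let $k\le m+q-1$. Fix two disjoint $m$-sets. At each round, choose one of them by a fair coin and let $E_t$ be a uniform $q$-subset of it. By convexity,

$$
\binom uq+\binom{m+q-1-u}q\le\binom mq\qquad(q-1\le u\le m).
$$

Thus every $k$-set earns at most $1/2$ per round in expectation. The better of the two $m$-sets earns $T/2+\Omega(\sqrt T)$.

For arbitrary monotone rewards, the case $q=m$ gives the lower bound. When $k=2m$, the analysis of Algorithm 1 uses only monotonicity. $\square$

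### 7.3 Proof of Theorem 2

Fix the rewards and a comparator $C$. In Steps 1–3, the shift $s$ is also fixed.

**1. Properties of the surrogate losses:** For $i\ge1$, we have $r(S_t)\ge r(A^{g_i})\ge U_{g_i}-\gamma_{g_i}$. Every point of the ball also earns at least $r(0)-1=U_0-2\gamma_0$. Therefore

$$
r(S_t)\ge V_D-\gamma_D=V_0-\sum_{l=1}^D\Delta_l-\gamma_D. \tag{9}
$$

Fix $1\le l\le D$, and let $i$ satisfy $g_{i-1}<l\le g_i$. Let $Z$ be the inner maximum in the definition of $V_l$. Then $V_l=\max(Z,U_l)$ and $V_{l-1}=\max(Z,U_{l-1})$. The sequence $U_l$ is nonincreasing, so $Z\ge U_{l-1}-2\gamma_{g_{i-1}}$. It follows that

$$
0\le\Delta_l\le\min\{U_{l-1}-U_l,\ b_l\},\qquad b_l:=2\gamma_{g_{i-1}}. \tag{10}
$$

Since $1\le l\le g_i$, we have $s\le h_i-l$. Also $b_l\le2^{1+s-h_{i-1}}$. Using (5),

$$
\eta_lb_l\le\frac{2^{1+l+h_i-h_{i-1}}}{32jR}\le\frac{2^{-(h_i-l)}}{8j}. \tag{11}
$$

In particular, Lemma 1 applies.

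**2. The comparator's path:** For each $1\le l\le L$, take the forecaster supplied by Lemma 2. These choices do not depend on $s$. From now on, $U$, $V$ and $\Delta$ refer to this path, with $U_l$ defined for all $l\le L$.

Since $r_t(C)\le r_t(0)+1$, Lemma 2 and (5) give

$$
\sum_t\big(r_t(C)-U_{t,L}\big)\le\sum_{l=1}^Lm2^l\le2mR.
$$

Define the *surplus* of level $l$ by

$$
\sigma_l=\sum_t\big(U_{t,l}-U_{t,L}-2\gamma_l\big)_+.
$$

It does not depend on $s$. For every $i$, we have $V_{t,D}\ge\max\{U_{t,L},\,U_{t,g_i}-2\gamma_{g_i}\}$. Summing over $t$ and averaging over $i$ gives

$$
\sum_tV_{t,D}\ge\sum_tr_t(C)-2mR+\frac1j\sum_{i=1}^j\sigma_{g_i}. \tag{12}
$$

**3. The second-order term:** By (10), $\Delta_{t,l}\le4\gamma_l+e_t$, where $e_t$ is the $t$-th summand of $\sigma_{l-1}$. Hence either $\Delta_{t,l}\le8\gamma_l$ or $\Delta_{t,l}\le2e_t$. As $\Delta_{t,l}\le b_l$,

$$
\sum_t\Delta_{t,l}^2\le64\gamma_l^2T+2b_l\sigma_{l-1}.
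$$

We have $64\eta_l\gamma_l^2T=2T/(jR)\le2R$, because $T\le R^2$. For the other term, write $l-1=h_i-u$, where $1\le u\le h_i$. Then (11) gives $2\eta_lb_l\le2^{-u-1}/j$. Distinct levels give distinct pairs $(i,u)$, so

$$
\sum_{t,l}\eta_l\Delta_{t,l}^2\le2LR+\bar\sigma,\qquad
\bar\sigma:=\frac1j\sum_{i=1}^j\sum_{u=1}^{h_i}2^{-u-1}\sigma_{h_i-u}. \tag{13}
$$

By (4), each entropy term in Lemma 1 is at most

$$
\frac{\frac43m4^l\ln(mT+1)}{\eta_l}\le43\,kR\ln(mT+1).
$$

Combining Lemma 1 with (9), (12) and (13), the regret given $s$ is at most

$$
43\,kLR\ln(mT+1)+2LR+2mR+2^{s-L}T+\bar\sigma-\frac1j\sum_{i=1}^j\sigma_{(h_i-s)_+}. \tag{14}
$$

**4. Averaging over the shift:** The shift equals $u\ge1$ with probability $2^{-u-1}$, and all surpluses are nonnegative. The final sum in (14), including its factor $1/j$, therefore has expectation at least $\bar\sigma$. Also $\mathbb E\,2^s\le1+L/2$, so (5) gives $\mathbb E\,2^{s-L}T\le(L+2)R$. The regret is at most

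$$
\big(43\,kL\ln(mT+1)+3L+2m+2\big)R\le50\,k\ln^2(mT+1)\,R.\qquad\square
$$

### 7.4 Proof of Theorem 3

We identify $\mathbb C^n$ with $\mathbb R^{2n}$ and put $\zeta=e^{2\pi\mathrm i/m}$. We first use hidden points of norm $\sqrt{j+1}$ and allow the estimator to select points anywhere. All implicit constants are absolute. Set

$$
R=T^{a_j},\qquad M_l=R^{2-2^{-l}},\qquad \epsilon=\frac1{4\sqrt k},\qquad \delta=\frac1{256k^2}.
$$

Then $R=M_0\le\cdots\le M_j=T$, and $M_l/\sqrt{M_{l-1}}=R$ for $l\ge1$.

**1. The codes:** For $1\le l\le j$, let

$$
B_l=\lceil4jM_{l-1}\rceil,\qquad Q_l=512jk^2\delta^{-B_l}.
$$

We choose a code $\mathcal C_l\subset\mathbb C^{n_l}$ of $Q_l$ unit vectors. Every coordinate has the form $\zeta^z/\sqrt{n_l}$, and distinct codewords satisfy $|\langle v,v'\rangle|\le\epsilon^2/8$.

For independent uniform coordinates, Hoeffding's inequality bounds the probability that a given pair violates this condition by $4\exp(-n_l\epsilon^4/256)$. By a union bound, such a code exists with

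$$
n_l=O(k^2\ln Q_l)=O(k^4M_{l-1}). \tag{15}
$$

For $x\ne0$ in $\mathbb C^{n_l}$, define its *list* to be

$$
\{v\in\mathcal C_l:|\langle v,x\rangle|\ge\epsilon\|x\|/2\}.
$$

Suppose the list has $p$ members. Rotate their phases so that their inner products with $x$ are positive, and add them. Bounding the squared norm of the sum from both sides gives $p^2\epsilon^2/4\le p+p^2\epsilon^2/8$. Hence $p\le128k$.

**2. The distribution:** Put $n_0=1$. Points have the form $x=(x^{(0)},\ldots,x^{(j)})$ with $x^{(l)}\in\mathbb C^{n_l}$. The real dimension is $O(k^5T)$, and any further coordinates are ignored.

Let $v_0^*=1$. For $l\ge1$, draw independent uniform codewords $v_l^*\in\mathcal C_l$. The hidden points are

$$
c_b=\zeta^b(v_0^*,\ldots,v_j^*),\qquad b\in[m].
$$

Given these points, the samples are i.i.d. A sample has *type* $l\in\{0,\ldots,j\}$ with probability $q_l=M_l/((j+1)T)$. With the remaining probability, its reward is identically zero. A sample of type $l$ consists of the following independent objects:

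- A uniform *test* $(i,z)\in[n_l]\times[m]$.
- For each $l'>l$, a set $\mathcal A_{l'}\subseteq\mathcal C_{l'}$. It contains $v_{l'}^*$, and contains each other codeword independently with probability $\delta$.

Its reward is $-\operatorname{dist}(x,K)$, where

$$
K=\Big\{x:\ x_i^{(l)}=\frac{\zeta^z}{\sqrt{n_l}},\quad x^{(l')}\in\operatorname{conv}\{\zeta^bv:b\in[m],\,v\in\mathcal A_{l'}\}\ \text{ for all }l'>l\Big\}.
$$

This reward is concave and $1$-Lipschitz. All hidden points satisfy the hull constraints, and one of them satisfies the test. The comparator therefore has zero loss. We reveal the types, tests and sets of the $T$ samples to the estimator, which can only help it.

**3. The estimator misses the hidden codewords:** The *class* of a selected point $x$ is the largest $l\ge1$ with $\|x^{(l)}\|>\epsilon$. It is $0$ if there is no such $l$. For $l\ge1$, let $\mathcal L_l$ be the union of the lists of $x^{(l)}$ over the selected points of class $l$. Then

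$$
\sum_{l=1}^j|\mathcal L_l|\le128k^2. \tag{16}
$$

Let $\kappa_l$ count the samples of type less than $l$. These are the only samples whose law depends on $v_l^*$. Since $\mathbb E\kappa_l\le M_{l-1}$, Markov's inequality gives $\mathbb P(\kappa_l>B_l)\le1/(4j)$.

Consider a reference experiment in which every observed set $\mathcal A_l$ contains each codeword, including $v_l^*$, independently with probability $\delta$. In that experiment, $\mathcal L_l$ is independent of $v_l^*$. The likelihood ratio of the true experiment to the reference experiment is at most $\delta^{-\kappa_l}$. Hence

$$
\mathbb P(v_l^*\in\mathcal L_l,\ \kappa_l\le B_l)\le\delta^{-B_l}\frac{128k^2}{Q_l}=\frac1{4j}.
$$

By a union bound, with probability at least $1/2$,

$$
v_l^*\notin\mathcal L_l\quad\text{for all }1\le l\le j. \tag{17}
$$

**4. Some class is too small:** Fix hidden points and a selected set satisfying (17). Since $k<(j+1)m$, some class $l$ has at most $m-1$ points. Consider a fresh sample of type $l$.

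Say that $x$ *passes* its test if $|\sqrt{n_l}\,x_i^{(l)}-\zeta^z|<1/m$. Distinct $m$-th roots of unity are at least $4/m$ apart, so for each $i$ a point passes for at most one $z$. The probability that some point of class $l$ passes is thus at most $(m-1)/m$.

A point of lower class has $\|x^{(l)}\|\le\epsilon$. Passing requires $\sqrt{n_l}\,|x_i^{(l)}|>1/2$, which holds for at most a $4\epsilon^2$ fraction of the coordinates. The probability that some point of lower class passes is therefore at most $4k\epsilon^2/m=1/(4m)$.

Thus, with probability at least $3/(4m)$, no point of class at most $l$ passes. Each such point is then at distance at least $1/(m\sqrt{n_l})$ from $K$.

It remains to treat the higher classes. By (16) and (17), with probability at least $1-128k^2\delta=1/2$, every fresh set $\mathcal A_{l'}$ is disjoint from $\mathcal L_{l'}$. This event is independent of the test. When it occurs, take a point $x$ of class $l'>l$ and put $u=x^{(l')}/\|x^{(l')}\|$. Every $y\in K$ has $|\langle y^{(l')},u\rangle|\le\epsilon/2$, whereas $\langle x^{(l')},u\rangle>\epsilon$. So $\operatorname{dist}(x,K)\ge\epsilon/2$.

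Given type $l$, all selected points are therefore at distance at least $1/(8k\sqrt{n_l})$ from $K$, with probability at least $3/(8m)$.

**5. Lower bounding the risk:** Losses are nonnegative, and (17) holds with probability at least $1/2$. The expected loss of the estimator is at least

$$
\frac12\min_{0\le l\le j}\Big(q_l\cdot\frac3{8m}\cdot\frac1{8k\sqrt{n_l}}\Big)
=\frac3{128(j+1)mkT}\min_{0\le l\le j}\frac{M_l}{\sqrt{n_l}}.
$$

By (15) and the definition of $M_l$, the last minimum is $\Omega(R/k^2)$. Since $(j+1)m\le2k$, the expected loss is $\Omega(R/(k^4T))$.

Finally, replace each reward $r(x)$ by $r(\sqrt{j+1}\,x)/\sqrt{j+1}$. This preserves its form and moves the hidden points into the unit ball. It divides the loss by $\sqrt{j+1}\le k$. The bound holds on average over the hidden codewords, so it holds for some choice of them. Hence $\mathcal E_T\ge c\,k^{-5}\,T^{a_j-1}$. $\square$
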